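# FINITE CERTIFICATES OF CONTROLLABILITY FOR CONVEX PROCESSES

Claude

*Autonomous unpublished manuscript*

□ *Henrion and Seeger showed that closed convex processes on $\mathbb R^n$ are eventually controllable if their graphs approach every point in the graph of a controllable process $F$. Finitely many well chosen points are enough, and we ask how many. Among the processes at distance at least $\varepsilon$ from uncontrollability, the worst case needs $n+\varepsilon^{-1}\ln n$ points, up to absolute constants, provided that $n\ge\max\{2,\ln^5(1/\varepsilon)\}$. In the plane the exact order is $\varepsilon^{-1/2}$. In particular, no bound depends on the dimension alone. For fixed $n\geq3$ we obtain lower and upper power bounds. They do not match, but their exponents lie strictly between $1/2$ and $1$ and tend to $1$ with $n$.*

**Keywords** Controllability; Convex processes; Distance to uncontrollability; Finitely generated cones; Painlevé–Kuratowski limits.

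**AMS Subject Classification** 34A60; 52A20; 93B05.

## 1. INTRODUCTION

A multivalued system is often known only through finitely many points of its graph. This paper is about the number of points that it takes to guarantee controllability.

Throughout, $n\ge2$ and $\mathbb B_n$ is the closed unit ball of $\mathbb R^n$. By a *process* we mean a closed convex process $F:\mathbb R^n\rightrightarrows\mathbb R^n$, that is, a map whose graph $\operatorname{gr}F$ is a closed convex cone. It is *strict* if all its values are nonempty, and its norm is $\|F\|=\sup_{\|x\|\le1}\operatorname{dist}[0,F(x)]$. It is *controllable* if every state is reached in finite time by an absolutely continuous solution of
$$\dot x(t)\in F(x(t)),\qquad x(0)=0 .$$

As an application of their uniform boundedness principle, Henrion and Seeger [7, Theorem 6.3] obtain a robustness theorem. If $F$ is controllable and the processes $F_\nu$ satisfy
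$$\operatorname{dist}[z,\operatorname{gr}F_\nu]\to0\quad\forall z\in\operatorname{gr}F,\tag{1.1}$$
then $F_\nu$ is controllable for large $\nu$. Put $K_F=\operatorname{gr}F\cap\mathbb B_{2n}$, and let $\delta(G,F)$ be the Hausdorff distance between $K_G$ and $K_F$. The theorem implies that
$$\rho(F)=\inf\{\delta(G,F)\mid G\text{ is an uncontrollable process}\}$$
belongs to $(0,1]$ when $F$ is controllable. This number is proposed in [7] as a degree of controllability.

To get strictness of the $F_\nu$, it is enough to impose (1.1) at $n+1$ points whose first components positively span $\mathbb R^n$. If $\operatorname{gr}F$ is a linear subspace, $2n+1$ points give controllability too. This suggests a question:
$$\begin{cases}\text{at how many points of }\operatorname{gr}F\text{ must (1.1) be imposed}\\ \text{for the robustness theorem to remain true?}\end{cases}$$

**Definition 1.1.** A finite set $S\subset\operatorname{gr}F$ is a *certificate* for $F$ if the convex cone generated by $S$ is the graph of a controllable process. The least size of a certificate is denoted by $\gamma(F)$, and
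$$\Gamma_n(\varepsilon)=\sup\{\gamma(F)\mid F\text{ is a process on }\mathbb R^n,\ \rho(F)\ge\varepsilon\},\qquad 0<\varepsilon\le1 .$$

The certificates are exactly the finite subsets of $\operatorname{gr}F$ that can replace it in (1.1). For one implication, apply the robustness theorem to the cone generated by $S$. For the other, take this cone as the graph of every $F_\nu$.

Our main result, Theorem 4.4, provides absolute constants $c,C>0$ such that
$$c\Big(n+\frac{\ln n}{\varepsilon}\Big)\le\Gamma_n(\varepsilon)\le C\Big(n+\frac{\ln n}{\varepsilon}\Big)\qquad\text{whenever } n\ge\ln^5(1/\varepsilon).\tag{1.2}$$
The upper bound holds for all $n$. The lower bound needs some restriction on $n$, because Section 5 shows that
$$c_n\,\varepsilon^{-\beta_n}\le\Gamma_n(\varepsilon)\le C_n\,\varepsilon^{-n/(n+2)},\tag{1.3}$$
where $\beta_2=1/2$ and $\beta_n=\max\{0.507,\ 1-26n^{-1/3}\}$ for $n\ge3$. Here and below, $c_n$ and $C_n$ are positive constants depending only on $n$.

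Earlier robustness results for convex processes are due, among others, to Lavilledieu and Seeger [9] and to Lewis, Henrion, and Seeger [10]. Cones generated by finitely many observations are used by Eising and Camlibel [6] to test discrete-time systems from data. For families of vector fields, the search for small subsystems goes back to Sussmann [12]. We know of no earlier estimate of $\gamma(F)$ in terms of $\rho(F)$, nor of an example showing that $\gamma$ is unbounded in a fixed dimension.

## 2. WHEN IS A FINITE SET A CERTIFICATE?

### 2.1. A Surjectivity Test

The adjoint process is defined by
$$p\in F^*(q)\iff\langle p,x\rangle\le\langle q,y\rangle\quad\forall(x,y)\in\operatorname{gr}F .$$
Trajectories stay in the closure of the convex set $\operatorname{dom}F$, so a controllable process is strict. We rely on the criterion of Aubin, Frankowska, and Olech.

**Lemma 2.1** (cf. [3, Theorem 0.4]). *A strict process $F$ is controllable if and only if there is no $q\ne0$ with $\lambda q\in F^*(q)$ for some real $\lambda$, and no nonzero subspace $W\subset\operatorname{dom}F^*$ with $F^*(W)\subset W$.*

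For $t\in\mathbb R$, let
$$\pi_t(x,y)=y\cos t-x\sin t .$$
Note that $\pi_t^T$ is an isometry, $\|\pi_t-\pi_s\|\le|t-s|$, and $\pi_{t+\pi}=-\pi_t$.

**Lemma 2.2.** *Every controllable process $G$ satisfies*
$$\pi_t(\operatorname{gr}G)=\mathbb R^n\quad\forall t\in[0,\pi].\tag{2.1}$$
*Conversely, if* (2.1) *holds and the linear span of $\operatorname{gr}G$ contains the graph of a controllable process $F$, then $G$ is controllable.*

*Proof.* By separation, (2.1) says that $G$ is strict and that $G^*$ has no eigenvector. It remains to exclude, in the converse part, an invariant subspace $W\neq\{0\}$ of $G^*$.

Take $q\in W$, $p\in G^*(q)$, and $p'\in G^*(-q)$. Then $p+p'\in G^*(0)=\{0\}$, so $\langle p,x\rangle=\langle q,y\rangle$ on $\operatorname{gr}G$. The equality extends to the span, whence $p\in F^*(q)$ and $-p\in F^*(-q)$. Since $F^*(0)=\{0\}$, we get $F^*(q)=\{p\}\subset W$. This contradicts the controllability of $F$. □

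**Remark 2.3.** We do not use the invariant cone test quoted in [7, Lemma 6.2]. Invariance must be read there in the tangential sense of [3], as the scalar example $F(x)=-x+\mathbb R_+$ shows. The robustness theorem is unaffected: once the norms are bounded, eigenvectors and invariant subspaces of the adjoints pass to the limit.

### 2.2. The Role of the Distance to Uncontrollability

**Lemma 2.4.** *Let $F$ be a process.*

(a) *If $F$ is controllable, then $\pi_t(K_F)\supset\rho(F)\mathbb B_n$ for all $t$.*

(b) *If $\pi_t(K_F)\supset r\mathbb B_n$ for all $t\in[0,\pi]$, and $K_F$ contains a ball of $\mathbb R^{2n}$ of radius $r>0$, then $F$ is controllable and $\rho(F)\ge r$.*

*Proof.* (a) Let $a$ be a unit vector, $u=\pi_t^Ta$, and $s=\max_{z\in K_F}\langle u,z\rangle$. We must show that $\rho(F)\le s$, and we may assume $s<1$.

By Moreau's decomposition, $s$ is the distance from $u$ to the polar cone of $\operatorname{gr}F$. Hence that cone contains a unit vector $u'$ at angle $\arcsin s$ from $u$. Apply to $\operatorname{gr}F$ the plane rotation taking $u'$ to $u$. No vector turns by more than $\arcsin s$, so the resulting process $G$ has $\delta(G,F)\le s$. As $\langle a,\pi_tz\rangle\le0$ on $\operatorname{gr}G$, it is uncontrollable.

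(b) Let $\delta(G,F)=r'<r$, so that $K_F\subset K_G+r'\mathbb B_{2n}$. Comparing support functions, we see that $\pi_t(K_G)\supset(r-r')\mathbb B_n$ and that $K_G$ has interior points. Thus $\operatorname{gr}G$ spans the graph of the controllable process $x\mapsto\mathbb R^n$, and Lemma 2.2 applies. □

## 3. LADDERS AND A FIRST COUNTEREXAMPLE

By Lemma 2.2, a certificate meets every open half-space
$$\{(x,y)\mid\langle a,y-\lambda x\rangle<0\},\qquad a\ne0,\ \lambda\in\mathbb R.\tag{3.1}$$
We first arrange that many of these half-spaces cut disjoint pieces out of $\operatorname{gr}F$. In polar form, this is the hiding set argument of Kaibel and Weltge [8].

**Definition 3.1.** A *ladder* of length $N\ge2$ and margin $m>0$ in $\mathbb R^n$ consists of vectors $a_1,\dots,a_N,w_1,\dots,w_N,e\in\mathbb B_n$ such that
$$\langle a_i,w_i\rangle=0,\qquad \operatorname{sgn}(j-i)\langle a_i,w_j\rangle\ge m\quad(j\ne i),\qquad \sigma:=\min_i\langle a_i,e\rangle\ge m .$$

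**Proposition 3.2.** *Given such a ladder, there is a process on $\mathbb R^n$ with*
$$\gamma(F)\ge N,\qquad\rho(F)\ge\frac m{15N},\qquad\|F\|\le\frac2\sigma .$$

*Proof.* Let $r=m/(5N)$, let $I_i=[(i-1)/N,\,i/N]$, and let $\lambda_i$ be the midpoint of $I_i$. Take as $\operatorname{gr}F$ the closed convex cone generated by the sets
$$Z_i=\{(w_i,\lambda w_i+rv)\mid\lambda\in I_i,\ v\in\mathbb B_n\}\qquad(1\le i\le N),$$
$$Z_0=\{(e,e),(-e,0)\}+r\mathbb B_{2n},\qquad Z_\infty=(0,e)+(\sigma/2)\mathbb B_{2n}.$$
They all lie in $2\mathbb B_{2n}$. The last one gives $2e/\sigma\in F(x)$ for $\|x\|\le1$, and so the bound on $\|F\|$.

If $t\in[0,\pi/4]$, then $\tan t$ belongs to some $I_i$, and $\pi_t(Z_i)\supset(r/\sqrt2)\mathbb B_n$. If $t\in[\pi/4,\pi]$, the segment from $(e,e)$ to $(-e,0)$ meets $\ker\pi_t$, so $\pi_t(\operatorname{conv}Z_0)\supset r\mathbb B_n$. Lemma 2.4(b) yields $\rho(F)\ge r/3$.

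Now put $\psi_i(x,y)=\langle a_i,y-\lambda_ix\rangle$. This functional has norm at most $\sqrt2$ and is positive on $Z_0\cup Z_\infty$. Moreover,
$$\psi_i\ge-r\ \text{ on }Z_i,\qquad\psi_i\ge\frac m{2N}-r\ \text{ on }Z_j\quad(1\le j\le N,\ j\ne i).\tag{3.2}$$
Hence $\psi_i+\psi_j\ge0$ on $\operatorname{gr}F$ for $i\ne j$. A point of the graph makes at most one $\psi_i$ negative, and a certificate must make each of them negative. □

**Example 3.3.** In the plane, take
$$a_i=(1,-i/N)/\sqrt2,\qquad w_j=(j/N,1)/\sqrt2,\qquad e=(1,0).$$
Then $\langle a_i,w_j\rangle=(j-i)/(2N)$. We obtain processes on $\mathbb R^2$ with
$$\gamma(F)\ge N,\qquad\rho(F)\ge\frac1{30N^2},\qquad\|F\|\le3 .$$
So the dimension and the norm together do not bound the size of a certificate.

Better margins are available in higher dimension. The next lemma is the known low-rank approximation of the greater-than matrix; see Alon, Lee, Shraibman, and Vempala [1]. We prove the version needed here.

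**Lemma 3.4.** *Let $N\ge2$ and $J=\lceil32(2+\ln N)^3\rceil$. There are $u_p,v_p\in\mathbb R^{2J}$, $1\le p\le N$, of squared norm at most $2+\ln N$, such that*
$$\langle u_p,v_p\rangle=0,\qquad|\langle u_p,v_q\rangle-\operatorname{sgn}(q-p)|\le1/4 .$$
*Consequently, $\mathbb R^{2J+1}$ contains a ladder of length $N$ and margin $3/(12+4\ln N)$.*

*Proof.* For integers $|s|<N$, the discrete sine expansion reads
$$\operatorname{sgn}s=\sum_{0<k<N,\ k\text{ odd}}\frac2N\cot\frac{\pi k}{2N}\,\sin\frac{\pi ks}N .$$
The coefficients are positive, with sum $H\le\frac4\pi(1+\frac12\ln N)\le2+\ln N$. Draw $J$ independent frequencies $\omega_j$ among the $\pi k/N$, with probabilities proportional to the coefficients. By Hoeffding's inequality, $\frac HJ\sum_j\sin\omega_js$ differs from $\operatorname{sgn}s$ by more than $1/4$ with probability at most $2e^{-J/(32H^2)}<1/N$. Some draw therefore works for all $s=1,\dots,N-1$, and for negative $s$ by symmetry. Set
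$$u_p=\sqrt{H/J}\,(-\sin\omega_jp,\ \cos\omega_jp)_{j\le J},\qquad v_q=\sqrt{H/J}\,(\cos\omega_jq,\ \sin\omega_jq)_{j\le J}.$$
The ladder is $a_p=(1,u_p)/\sqrt{1+H}$, $w_q=(0,v_q)/\sqrt{1+H}$, $e=(1,0)$. □

## 4. THE EXACT ORDER IN HIGH DIMENSION

### 4.1. An Upper Bound

**Theorem 4.1.** *Every controllable process on $\mathbb R^n$ satisfies*
$$\gamma(F)\le2n+1+\frac{22\log_2(10n)}{\rho(F)} .$$

*Proof.* Write $\rho=\rho(F)$ and $E=\operatorname{span}\operatorname{gr}F$. Cover $[0,\pi]$ by $M=\lceil3\pi/\rho\rceil\le11/\rho$ consecutive intervals of length $\rho/3$. Group them into $\lceil M/(3n)\rceil$ blocks of at most $3n$ consecutive intervals. We select a simplex for each block and a short chain of points for each interval.

For a block with left endpoint $s_*$, consider
$$K'=\{z\in K_F\mid\|\pi_{s_*}z\|\le2n\rho\}.$$
This compact convex set contains $0$ and spans $E$. The block has length at most $n\rho$, so Lemma 2.4(a) gives
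$$\rho\mathbb B_n\subset\pi_t(K')\subset3n\rho\,\mathbb B_n$$
for every $t$ in the block. Let $\Delta$ be a simplex of largest volume in $K'$, relative to $E$, and let $c$ be its centroid. By maximality, the barycentric coordinates of all points of $K'$, including $0$, lie in $[-1,1]$. Those of $c$ are at least $1/(2n+1)$. Hence $c+(6n)^{-1}K'\subset\Delta$, and
$$\pi_t(\Delta-c)\supset\frac\rho{6n}\mathbb B_n .\tag{4.1}$$

Let $[s,s+\rho/3]$ be an interval of this block. By Lemma 2.4(a), there is $z'\in\operatorname{gr}F$ with $\pi_sz'=-\pi_sc$ and $\|z'\|\le3n$. Start from $z_0=c+z'$, and use the same lemma to choose $z_1,\dots,z_J\in\operatorname{gr}F$ with
$$\pi_sz_{j+1}=-\pi_{s+\pi/2}z_j,\qquad\|z_j\|\le4n\rho^{-j}.$$
Here $J$ is the least integer such that $2^J>12n^2$.

For $t$ in the interval, put $\theta=\tan(t-s)\in[0,\rho/2]$ and $z=\sum_{j=0}^J\theta^jz_j$. Since $\pi_t=\cos(t-s)(\pi_s+\theta\pi_{s+\pi/2})$, the sum $\pi_tz$ telescopes and
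$$\|\pi_tz\|\le\theta^{J+1}\|z_J\|\le2n\rho\,2^{-J}<\frac\rho{6n}.$$
By (4.1), $\pi_t(z+\Delta-c)$ is a neighborhood of $0$. Also, $z+\Delta-c$ lies in the cone generated by $z',z_1,\dots,z_J$ and the vertices of $\Delta$.

The selected points thus generate a cone that spans $E$ and satisfies (2.1). By Lemma 2.2 they form a certificate. Their number is at most
$$(2n+1)\lceil M/(3n)\rceil+M(J+1)\le2n+1+M(J+2),$$
and $J+2\le\log_2(96n^2)$. □

### 4.2. Why the Logarithm Cannot Be Removed

In Proposition 3.2, each interval $I_i$ costs one point. We now attach to each interval a linear system with many poles close to the real axis, so that the interval costs many points. The systems are placed in almost orthogonal subspaces, which keeps the dimension small.

We regard $\mathbb C^d$ as a real Euclidean space. For integers $k,d\ge1$ and $s\in\mathbb R$, define
$$T_s=\operatorname{diag}\Big(\frac1{p/k-s+\mathrm i}\Big)_{1\le p\le d},\qquad b=k^{-1/2}(1,\dots,1).$$
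Comparing the sum $\|T_sb\|^2$ with an integral bounds it by $1+\pi$. Thus
$$\|T_s\|\le1,\qquad\|T_sb\|\le3,\qquad T_s^{-1}+(s-s')I=T_{s'}^{-1}.\tag{4.2}$$

**Lemma 4.2.** *Let $V\subset\mathbb C^d$ be a real subspace of dimension at most $d/2$. There are $l\in\{1,\dots,d\}$ and $g\perp V$ such that*
$$\langle g,T_{l/k}b\rangle=1,\qquad\|g\|\le e^{2\pi k}.$$

*Proof.* The matrix $X$ with columns $T_{l/k}b$ is $-\mathrm i\sqrt k$ times the Hermitian Toeplitz matrix with entries
$$\frac1{k-\mathrm i(p-l)}=\int_0^\infty e^{-k\omega}e^{\mathrm i(p-l)\omega}\,d\omega .$$
Restricting the integral in its quadratic form to $[0,2\pi]$ shows that its eigenvalues are at least $\eta=2\pi e^{-2\pi k}$. So $\|Xc\|\ge\eta\|c\|$ for $c\in\mathbb R^d$.

Let $P$ be the orthogonal projection onto $V^\perp$. The maps $PX$ and $X$ agree on a subspace of $\mathbb R^d$ of dimension at least $d/2$. The squared Frobenius norm of $PX$ is therefore at least $\eta^2d/2$. Some column $h=PT_{l/k}b$ has $\|h\|\ge\eta/\sqrt2\ge e^{-2\pi k}$. Take $g=h/\|h\|^2$. □

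**Proposition 4.3.** *Suppose that $\mathbb R^{n_0}$ contains a ladder of length $N$ and margin $m$. For an integer $k\ge1$, put*
$$\Lambda=e^{2\pi k},\qquad d=\Big\lceil\frac{12k\Lambda}m\Big\rceil,\qquad n_1=\Big\lceil\frac{256\Lambda^2\ln N}{m^2}\Big\rceil,\qquad r=\frac k{4Nd}.$$
*Then there is a process in dimension $n_0+2dn_1$ with $\rho(F)\ge r/9$ and $\gamma(F)>Nd/2$.*

*Proof.* We shall repeatedly use the inequality $r\le m/(48N\Lambda)$.

*Step 1: the process.* There are unit vectors $f_1,\dots,f_N\in\mathbb R^{n_1}$ with
$$|\langle f_i,f_j\rangle|\le m/(8\Lambda)\qquad(i\ne j).$$
Indeed, for normalized random sign vectors, each pair fails with probability at most $2/N^2$ by Hoeffding's inequality.

The state space is $\mathbb R^{n_0}\times(\mathbb R^{n_1}\otimes\mathbb C^d)$, and the ladder lies in its first factor. The maps $U_i\xi=f_i\otimes\xi$ satisfy $U_i^*U_j=\langle f_i,f_j\rangle I$. Define $I_i$, $\lambda_i$, and $Z_0$ as in Proposition 3.2, using the present $r$.

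For $1\le i\le N$, a slope $\lambda=\lambda_i+rs\in I_i$, and a state $v=(v',v'')$ with $\|v\|\le1$, put
$$\xi=T_s\big(U_i^*v''+\langle a_i,v'\rangle b\big),\qquad x=(w_i,U_i\xi),\qquad y=\lambda x+rv.\tag{4.3}$$
Let $Z_i$ be the set of these pairs $(x,y)$. By (4.2), $\|\xi\|\le4$ and $\|(x,y)\|\le6$.

Let $\operatorname{gr}F$ be the convex cone generated by the compact set $Z_0\cup\dots\cup Z_N$. The estimates (3.2) remain valid, and $\psi_1+\psi_2$ is positive on this set. The cone is therefore closed. The argument of Proposition 3.2, with the bound $6$ in place of $2$, gives $\rho(F)\ge r/(6\sqrt2)\ge r/9$.

*Step 2: an interval with few points.* Let $S\subset\operatorname{gr}F$ have at most $Nd/2$ elements. For each $z\in S$, fix a representation as a nonnegative combination of points of $Z_0,\dots,Z_N$. For $i\ge1$, let $\omega_i(z)$ be the total coefficient of the points taken from $Z_i$. Let $\xi_i(z)$ be the corresponding combination of their vectors $\xi$.

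Assign $z$ to one index $i\geq1$ maximizing $\omega_i(z)$. Some index $i$ receives at most $d/2$ points, and we fix it. Apply Lemma 4.2 to the span $V$ of the vectors $\xi_i(z)$ of these points. With the resulting $l$ and $g$, define
$$\lambda^*=\lambda_i+\frac{rl}k,\qquad\hat a=(a_i,\,U_iT_{l/k}^*g),\qquad\psi(x,y)=\langle\hat a,y-\lambda^*x\rangle .$$
Then $0<\|\hat a\|\le\sqrt2\Lambda$ and $\|\psi\|\le2\Lambda$. Also $0\le\lambda^*-\lambda_i\le1/(4N)$, so $\lambda^*$ is at least $1/(4N)$ away from both ends of $I_i$.

*Step 3: the sign of $\psi$.* Consider a point (4.3) of $Z_i$, and write $u=\langle a_i,v'\rangle$. We have $\langle a_i,w_i\rangle=0$ and $U_i^*v''=T_s^{-1}\xi-ub$. By (4.2),
$$\begin{aligned}\psi(x,y)&=ru+r\big\langle g,\,T_{l/k}\big((s-l/k)\xi+U_i^*v''\big)\big\rangle\\&=ru+r\langle g,\,\xi-uT_{l/k}b\rangle\\&=r\langle g,\xi\rangle\ \ge\ -4r\Lambda .\end{aligned}\tag{4.4}$$
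At a point of $Z_j$ with $j\ne0,i$, the difference $\lambda-\lambda^*$ has the sign of $j-i$. Hence
$$\begin{aligned}\psi(x,y)&=(\lambda-\lambda^*)\big[\langle a_i,w_j\rangle+\langle f_i,f_j\rangle\langle g,T_{l/k}\xi\rangle\big]+r\langle\hat a,v\rangle\\&\ge\frac1{4N}\cdot\frac m2-2r\Lambda\ \ge\ 4r\Lambda .\end{aligned}$$
On $Z_0$, one has $\psi\ge m/(4N)-2r\Lambda\ge0$.

If $z\in S$ was assigned to $i$, the identity in (4.4) gives $\psi(z)\ge r\langle g,\xi_i(z)\rangle=0$. If it was assigned to $j\ne i$, then
$$\psi(z)\ge4r\Lambda\big(\omega_j(z)-\omega_i(z)\big)\ge0 .$$
So $S$ misses a half-space of the form (3.1) and is not a certificate. □

**Theorem 4.4.** *There are absolute constants $c,C>0$ such that* (1.2) *holds for all $\varepsilon\in(0,1]$ and $n\ge\max\{2,\ln^5(1/\varepsilon)\}$.*

*Proof.* The upper bound is Theorem 4.1. The process $x\mapsto\mathbb R^n$ has $\rho=1$, and strictness requires at least $n+1$ generators. Thus $\Gamma_n(\varepsilon)>n$. This settles the cases where $n\ge\varepsilon^{-2}$ or $\varepsilon$ exceeds a fixed positive constant.

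We may therefore assume that $L=\ln(1/\varepsilon)$ is large and $L^5\le n\le\varepsilon^{-2}$. In Proposition 4.3, choose
$$k=\Big\lfloor\frac{\ln n}{200}\Big\rfloor,\qquad m=\frac1{3L},\qquad N=\Big\lfloor\frac k{36d\varepsilon}\Big\rfloor .$$
Note that $d$ depends only on $k$ and $m$. Since $\Lambda\le\varepsilon^{-1/10}$ and $d/k=O(\Lambda L)$, we have $k\ge1$ and $2\le N\le1/\varepsilon$ for large $L$. Lemma 3.4 provides the ladder, with $n_0=O(L^3)$. The total dimension is
$$n_0+2dn_1=O(k\Lambda^3L^4)=O(e^{20k}L^4)=O(n^{9/10}).$$
For large $L$ this is at most $n$, and we enlarge $n_0$ to make it equal to $n$. Finally, $r\ge9\varepsilon$ and $Nd/2\ge k/(144\varepsilon)$. Hence $\Gamma_n(\varepsilon)\ge\max\{n,\ k/(144\varepsilon)\}$. □

## 5. THE CASE OF A FIXED DIMENSION

### 5.1. The Exponent Is Smaller Than One

The following counting lemma is in the spirit of Dudley's approximation argument [5].

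**Lemma 5.1.** *Let $m>0$. If $a_i,w_i\in\mathbb B_n$, $1\le i\le N$, satisfy $\langle a_i,w_i\rangle\ge m$ and $\langle a_i,w_j\rangle\le\frac14\langle a_i,w_i\rangle$ for $j<i$, then $N\le C_nm^{-n/2}$.*

*Proof.* Normalize the $a_i$. It suffices to treat the case $1/2<\|w_i\|\le1$. Indeed, the class $2^{-k-1}<\|w_i\|\le2^{-k}$ reduces to it with $2^km$ in place of $m$, and the resulting bounds form a geometric series.

We may assume $m\le1$. Write $\mu_i=\langle a_i,w_i\rangle$. The $w_i$ with $\mu_i\ge1/4$ are $3/16$-separated, so there are at most $C_n$ of them. To count the others, define
$$\phi_i(g)=\max\{\langle g,w\rangle-\tfrac12\|w\|^2\mid w\in\operatorname{conv}\{0,w_1,\dots,w_i\}\}.$$
These functions increase with $i$ and lie between $0$ and $\|g\|^2/2$.

Let $g=\alpha a_i+\beta w_i+p$, where $\alpha,\beta\in[1/2,1]$, $p\perp a_i,w_i$, and $\|p\|^2\le m/8$. Then
$$\phi_i(g)\ge\alpha\beta\mu_i+\tfrac12\beta^2\|w_i\|^2,\qquad\phi_{i-1}(g)\le\tfrac14\alpha\mu_i+\tfrac12\beta^2\|w_i\|^2+\tfrac12\|p\|^2 .$$
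The first inequality comes from $w=\beta w_i$, and the second from the hypothesis. Thus $\phi_i(g)-\phi_{i-1}(g)\ge m/16$.

When $\mu_i<1/4$, the parallelogram spanned by $a_i$ and $w_i$ has area at least $\sqrt3/4$. These points $g$ then fill a subset of $3\mathbb B_n$ of volume at least $c_nm^{(n-2)/2}$. Each such index adds at least $c_nm^{n/2}$ to the bounded increasing sequence $\int_{3\mathbb B_n}\phi_i$. □

**Theorem 5.2.** *Every controllable process on $\mathbb R^n$ satisfies $\gamma(F)\le C_n\,\rho(F)^{-n/(n+2)}$.*

*Proof.* We choose a central point of $K=K_F$ in each $\ker\pi_t$ and cover these points by polytopes, much as in the cap covering method [4]. Write $\rho=\rho(F)$. Interiors and polars are taken in $E=\operatorname{span}K$, of dimension $D\le2n$.

Two classical facts are needed (cf. [11]).

- The function $z\mapsto\operatorname{vol}(K-z)^\circ$ is smooth on $\operatorname{int}K$ and tends to infinity at the boundary. Its gradient is a positive multiple of the centroid of $(K-z)^\circ$.
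- A convex body $Q\subset E$ with centroid $g$ satisfies $g-Q\subset D(Q-g)$.

*Step 1: central points.* By Lemma 2.4(a), $\ker\pi_t$ meets $\operatorname{int}K$. Let $z_t=(w_t\cos t,w_t\sin t)$ minimize the above volume on this intersection. The centroid $g_t$ of $Q_t=(K-z_t)^\circ$ is orthogonal to $E\cap\ker\pi_t$. Hence there is $a_t\in\mathbb R^n$ with
$$\langle g_t,z\rangle=-\rho^{-1}\langle a_t,\pi_tz\rangle\quad\forall z\in E .$$
This functional is at most $1$ on $K$, because $g_t\in Q_t$ and $g_t\perp z_t$. It follows that $a_t,w_t\in\mathbb B_n$ and
$$\mu(t,s):=-\langle g_t,z_s\rangle=\rho^{-1}\sin(s-t)\langle a_t,w_s\rangle\ge-1 .\tag{5.1}$$

*Step 2: few parameters suffice.* We work in $[0,\pi/2]$; the interval $[\pi/2,\pi]$ is treated identically. Call $[t,s]$ *bad* if $\mu(t,s)>16$ or $\mu(s,t)>16$.

Consider disjoint intervals $[t_i,s_i]$, listed from left to right, with lengths in $(h,2h]$ and with $\mu(t_i,s_i)>16$. Then $\langle a_{t_i},w_{s_i}\rangle\ge8\rho/h$. For $j\le i-2$, we have $t_i-s_j>h$, and (5.1) gives
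$$\langle a_{t_i},w_{s_j}\rangle\le\frac\rho{\sin(t_i-s_j)}\le\frac{2\rho}h .$$
So Lemma 5.1 applies to every second interval. When $\mu(s_i,t_i)>16$, use instead the pairs $(-a_{s_i},w_{t_i})$ in reverse order.

The number of disjoint bad intervals with lengths in $(h,2h]$ is thus at most
$$\min\{\pi/(2h),\ C_n(h/\rho)^{n/2}\}.$$
Summing over dyadic $h$ bounds the size of any disjoint family of bad intervals by $C_n\rho^{-n/(n+2)}$.

A family of compact intervals with at most $N$ pairwise disjoint members can be pierced by $N$ points. Pierce the bad intervals, and add one point from each complementary component. We obtain a set $\mathcal T$ of at most $C_n\rho^{-n/(n+2)}$ parameters such that each $s$ admits $t\in\mathcal T$ with
$$\mu(t,s)\le16,\qquad\mu(s,t)\le16 .\tag{5.2}$$

*Step 3: one polytope for each $t\in\mathcal T$.* Assume (5.2), and put $u=z_s-z_t$ and $\kappa=1/(17D+16)$. The support function $h_t$ of $Q_t$ is the gauge of $K-z_t$, so $h_t(u)\le1$. The centroid inclusion gives
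$$h_t(-u)\le Dh_t(u)-(D+1)\langle g_t,u\rangle\le1/\kappa .$$
Thus $z_t-\kappa u\in K$, and by symmetry $z_s+\kappa u\in K$. With $R=(1+\kappa)/\kappa$, this means that
$$(1+\kappa)u\in M_t:=(K-z_t)\cap R(z_t-K).$$

The symmetric body $B=(K-z_t)\cap(z_t-K)$ satisfies $B\subset M_t\subset RB$. The usual volume argument gives a set $X_t\subset M_t$ of at most $(1+4R/\kappa)^D$ points such that
$$M_t\subset X_t+(\kappa/2)B\subset X_t+(\kappa/2)M_t .$$
Comparing support functions, we get $(1-\kappa/2)M_t\subset\operatorname{conv}X_t$. Since $(1+\kappa)(1-\kappa/2)>1$, the point $z_s$ is interior to $\operatorname{conv}(z_t+X_t)\subset K$.

Now $\pi_sz_s=0$ and $\pi_s(E)=\mathbb R^n$. So the sets $z_t+X_t$, collected over both halves of $[0,\pi]$, generate a cone that spans $E$ and satisfies (2.1). Their union is the required certificate. □

Combining this with Example 3.3 settles the planar case.

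**Corollary 5.3.** *There are $c,C>0$ such that $c\,\varepsilon^{-1/2}\le\Gamma_2(\varepsilon)\le C\varepsilon^{-1/2}$ for all $\varepsilon\in(0,1]$.*

### 5.2. The Square Root Law Fails beyond the Plane

To get larger exponents from Proposition 3.2, we iterate a finite configuration at decreasing scales. The mechanism is the one behind vertical curves of excess Hausdorff dimension in the Heisenberg group; see Antonelli and Young [2]. We write $\operatorname{osc}$ for the largest entry of an array minus its smallest entry.

**Lemma 5.4.** *Let $p$ range over an ordered alphabet of $M\ge2$ letters. Suppose that $u_p,v_p\in\mathbb R^d$, $h_p\in\mathbb R$, and $A(p,q)=\langle u_p,v_q\rangle$ satisfy*
$$\operatorname{sgn}(q-p)\,[h_q-h_p+A(p,q)-A(q,q)]>\frac{49}{576}\operatorname{osc}A+\frac1{624}\operatorname{osc}h\qquad(p\ne q).\tag{5.3}$$
*Then there is $c>0$ such that, for every $k\ge1$, the space $\mathbb R^{d+2}$ contains a ladder of length $M^k$, with margin $c\,625^{-k}$ and $\sigma\ge c$.*

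*Proof.* Put $\tau=1/25$. Order the words $x=(x_0,\dots,x_{k-1})$ lexicographically, and define
$$a_x=\Big(1,\ -\sum_l\tau^{2l}h_{x_l}-\sum_{l>l'}\tau^{l+l'}A(x_l,x_{l'}),\ \sum_l\tau^lu_{x_l}\Big),$$
$$w_y=\Big(\sum_l\tau^{2l}h_{y_l}-\sum_{l\le l'}\tau^{l+l'}A(y_l,y_{l'}),\ 1,\ \sum_l\tau^lv_{y_l}\Big).$$
Their norms are bounded independently of $k$, and
$$\begin{aligned}\langle a_x,w_y\rangle=\sum_l\tau^{2l}(h_{y_l}-h_{x_l})&+\sum_{l\le l'}\tau^{l+l'}[A(x_l,y_{l'})-A(y_l,y_{l'})]\\&+\sum_{l>l'}\tau^{l+l'}[A(x_l,y_{l'})-A(x_l,x_{l'})].\end{aligned}$$

This vanishes for $x=y$. Otherwise, let $j$ be the first position where the words differ. Every term with an index below $j$ is zero. The terms with all indices equal to $j$ give $\tau^{2j}$ times the bracket in (5.3), for $(p,q)=(x_j,y_j)$. The remaining terms have total absolute value at most $\tau^{2j}$ times the right-hand side of (5.3), because
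$$(1-\tau)^{-2}-1=\frac{49}{576},\qquad\frac{\tau^2}{1-\tau^2}=\frac1{624}.$$
Hence $\langle a_x,w_y\rangle$ has the required sign, and its modulus is at least a positive constant times $625^{-k}$. Divide all vectors by a common bound on their norms, and take $e=(1,0,0)$. □

**Theorem 5.5.** *Let $n\ge3$ and $\beta_n=\max\{0.507,\ 1-26n^{-1/3}\}$. Then $\Gamma_n(\varepsilon)\ge c_n\varepsilon^{-\beta_n}$ for all $\varepsilon\in(0,1]$. The bound is attained by processes with $\|F\|\le C_n$.*

*Proof.* Given a configuration as in Lemma 5.4 with $d+2\le n$, Proposition 3.2 yields processes of uniformly bounded norm with $\gamma(F)\ge M^k$ and $\rho(F)\ge c\,(625M)^{-k}/15$. This gives the exponent $\ln M/\ln(625M)$. We use two configurations.

First take $d=1$ and $M=760$. For $0\le j<190$, give the letters $4j,\dots,4j+3$ the respective triples
$$(u_p,v_p,h_p)=(0,0,3j),\quad(1,0,3j+1),\quad(1,1,3j+2),\quad(0,1,3j+2).$$
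The right-hand side of (5.3) is $49/576+569/624<1$. It is enough to check that
$$h_q-h_p-(u_q-u_p)v\ge1\qquad\text{for }p<q,\ v\in\{v_p,v_q\}.$$
This is clear if $h_q-h_p\ge2$. If $h_q-h_p=1$, then either $u_q\le u_p$ or $v_p=v_q=0$. If $h_q=h_p$, then $u_q-u_p=-1$ and $v=1$. The resulting exponent is $\ln760/\ln475000>0.507$.

Next let $n>26^3$ and $M=\lfloor\exp((n^{1/3}-9)/4)\rfloor$. Use the vectors of Lemma 3.4 for $N=M$, with $h=0$. The left-hand side of (5.3) is at least $3/4$, while $\operatorname{osc}A\le5/2$. Moreover, $d+2\le(9+4\ln M)^3\le n$. Since $\ln(625M)\ge n^{1/3}/4$, the exponent is at least
$$1-4(\ln625)\,n^{-1/3}\ge1-26n^{-1/3}.$$
For $n\le26^3$, the first configuration already gives $\beta_n$. □

Theorems 5.2 and 5.5, together with Corollary 5.3, establish (1.3). We have not determined the exact exponent for any fixed $n\ge3$. For $n=3$, it lies between $0.507$ and $3/5$.

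## REFERENCES

1. N. Alon, T. Lee, A. Shraibman, and S. Vempala (2013). The approximate rank of a matrix and its algorithmic applications. *Proc. 45th ACM Symposium on Theory of Computing*, 675–684.
2. G. Antonelli and R. Young (2024). Vertical curves and vertical fibers in the Heisenberg group. Preprint.
3. J.P. Aubin, H. Frankowska, and C. Olech (1986). Controllability of convex processes. *SIAM J. Control Optim.* 24:1192–1211.
4. I. Bárány and D.G. Larman (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35:274–291.
5. R.M. Dudley (1974). Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory* 10:227–236.
6. J. Eising and M.K. Camlibel (2021). Data informativity for analysis of linear systems with convex conic constraints. *Proc. American Control Conference.*
7. R. Henrion and A. Seeger (2008). Uniform boundedness of norms of convex and nonconvex processes. *Numer. Funct. Anal. Optim.* 29:551–573.
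8. V. Kaibel and S. Weltge (2015). Lower bounds on the sizes of integer programs without additional variables. *Math. Program.* 154:407–425.
9. P. Lavilledieu and A. Seeger (2002). Rank condition and controllability of parametric convex processes. *J. Convex Anal.* 9:535–542.
10. A. Lewis, R. Henrion, and A. Seeger (2006). Distance to uncontrollability for convex processes. *SIAM J. Control Optim.* 45:26–50.
11. R. Schneider (2014). *Convex Bodies: The Brunn–Minkowski Theory.* 2nd ed. Cambridge University Press, Cambridge.
12. H.J. Sussmann (1975). On the number of directions needed to achieve controllability. *SIAM J. Control* 13:414–419.
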